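# A Direct Lyapunov Proof of Stability for Dynamically Embedded Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the stability theorem of Nicotra, Liao-McPherson and Kolmanovsky for a linear plant driven by the projected primal-dual flow of a strongly convex model predictive control problem. Under the assumptions of that theorem, the set-point is asymptotically stable if the discretization step is small and the flow is fast enough. The proof uses one Lyapunov function, built from the value function, the Lagrangian, and the squared speed of the flow. It needs no sensitivity theory for the optimizer, no generalized Jacobians, and no small-gain theorem. The same function gives exponential convergence from any feasible initial state for which the step satisfies an explicit inequality. That inequality holds for all small steps if the feasible set is closed and the prediction horizon is not shortened. An example shows that, when the horizon shrinks with the step, even the exact predictive control law can diverge from a feasible state.

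## I. Introduction

Model Predictive Control (MPC) handles constraints by repeatedly solving an Optimal Control Problem (OCP) [2]. Since this is expensive, it is attractive to let the solver evolve together with the plant. Nicotra, Liao-McPherson and Kolmanovsky [1] do so by using the primal-dual flow [3] of the OCP as the controller. Their main result [1, Theorem 1] asserts asymptotic stability of the closed loop for a small discretization step and a fast flow.

The proof in [1] joins two input-to-state stability estimates through the small-gain theorem. The estimate for the controller differentiates the distance to the moving optimizer, which calls for Robinson's strong regularity theorem and Clarke's generalized Jacobian. In the arXiv version it also invokes strong monotonicity of the Karush-Kuhn-Tucker (KKT) operator. That property fails: the monotonicity pairing vanishes for two points that differ only in their equality multipliers.

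Later work treats related settings. Exponential stability is known for equality-constrained and augmented primal-dual flows [4], [5]. Reference [6] proves closed-loop stability for a modified flow under a matrix inequality involving the plant. Reference [7] studies the exact MPC law locally, assuming strong regularity and convergence of the discretized solutions. Discrete-time solvers are treated by contraction in [8] and by a combined Lyapunov function in [9].

The proof given here never differentiates the optimizer. Progress is measured by the squared KKT residual minus the Lagrangian, a quantity that dissipates the whole residual, dual part included. Adding a multiple of the value function gives a Lyapunov function for the closed loop.

The ingredients have earlier sources. The squared residual is the Krasovskii function of [10]. Its combination with the Lagrangian is a Brayton-Moser potential [11], a viewpoint applied to primal-dual flows in [12]. Passing from an Euler step to continuous time by convexity is familiar from set invariance [13], and weighted sums of slow and fast Lyapunov functions are classical [14]. The contribution is to assemble these into a direct proof for the controller of [1].

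Section II lists the assumptions. Section III studies the value function and the choice of the step. Section IV analyzes the controller and proves the theorem. Section V presents the example. The supporting propositions are proved in the Appendix.

## II. Problem Statement

Fix a strictly steady-state admissible reference and move the corresponding equilibrium to the origin. The plant is

$$\dot\xi=A_c\xi+B_c\nu,\qquad \xi\in\mathbb R^n. \tag{1}$$

For a step $\tau>0$, let $A=\exp(A_c\tau)$ and $B=\int_0^\tau\exp(A_ct)\,dt\,B_c$. The OCP is

$$\begin{aligned}V(\xi)=\min\ &\sum_{k=0}^{N-1}\tau\, l(x_k,u_k)+\phi(x_N)\\ \text{s.t. }\ &x_0=\xi,\quad x_{k+1}=Ax_k+Bu_k,\\ &h_\xi(x_k)\le0,\quad h_\nu(u_k)\le0,\quad k=0,\dots,N-1,\\ &h_N(x_N)\le0.\end{aligned}\tag{2}$$

Let $\mathcal X$, $\mathcal U$, $\mathcal T$ be the sets defined by $h_\xi\le0$, $h_\nu\le0$, $h_N\le0$. Let $\mathcal S$ be the set of $\xi$ for which (2) is feasible, with $V=\infty$ elsewhere. Stars denote the optimal solution.

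**Assumption 1.** The costs $l$ and $\phi$ are $C^2$, strongly convex, nonnegative, and zero at the origin. The constraint functions are convex and $C^1$. □

**Assumption 2.** The origin is interior to $\mathcal U$ and to $\mathcal T\subseteq\mathcal X$. For each $x\in\mathcal T$ there is $\kappa(x)\in\mathcal U$ such that $x^+=Ax+B\kappa(x)$ satisfies $x^+\in\mathcal T$ and $\phi(x^+)\le\phi(x)-\tau\, l(x,\kappa(x))$. □

**Assumption 3.** For each $\xi\in\mathcal S$, the gradients of the equality constraints and active inequality constraints of (2) are linearly independent at the solution. As in [1, Assumption 6], $x_0$ counts as a variable. □

**Remark 1.** These are the hypotheses of [1]. Nonnegativity of the costs is left implicit there, but is used when they are treated as positive definite functions. The stabilizability and detectability assumption of [1] is not needed separately. □

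Throughout, the plant, the costs and the constraint functions are fixed. The pair $(\tau,N)$ and the law $\kappa$ may vary, and only pairs satisfying the assumptions are considered.

## III. Control Strategy

This section shows that $V$ decreases along the continuous-time plant whenever the input is close to $u_0^\star(\xi)$.

The value function is convex and has compact sublevel sets $\Omega_c=\{V\le c\}$, because (2) is jointly convex in $\xi$ and the variables, with closed constraints and a coercive cost. Applying $\kappa$ for $N$ steps, or appending it to the shifted optimal sequence, gives the usual bounds

$$V\le\phi\ \text{ on }\mathcal T,\qquad V(x_1^\star)\le V(\xi)-\tau\, l(\xi,u_0^\star). \tag{3}$$

Assumption 3 has two consequences.

- The set $\mathcal S$ is open. Indeed, the equality and active constraints have a surjective Jacobian, so they remain solvable when $\xi$ is slightly perturbed.
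- Every constraint function is negative at the origin. Otherwise it would have a local maximum there, and would be active with zero gradient at the solution for $\xi=0$.

A convex function is continuous on the interior of its domain. Together with $V\le\phi$ near the origin, this bounds $V(x)/\|x\|^2$ on compact subsets of $\mathcal S$. Hence, for every $c>0$, there are $\rho,M>0$ such that

$$V(x)\le M\|\xi\|^2\quad\text{whenever }\ \xi\in\Omega_c,\ \ \|x-\xi\|\le\rho\|\xi\|. \tag{4}$$

Let $m_l$ be the strong convexity modulus of $l$, and let

$$\varepsilon(\tau)=\big\|\,[A_c\ \ B_c]-\tau^{-1}[A-I\ \ B]\,\big\|=O(\tau).$$

The step is called *small for the level $c$* if (4) holds with constants satisfying

$$M\,\varepsilon(\tau)\le\rho\, m_l/4. \tag{5}$$

**Proposition 1.** Let $\tau$ be small for the level $c$. For all $\xi\in\Omega_c$ and all $\nu$, the directional derivative of $V$ satisfies

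$$V'(\xi;A_c\xi+B_c\nu)\le-\frac{m_l}{4}\|\xi\|^2+\frac M\rho\|B_c\|\,\|\xi\|\,\|\nu-u_0^\star(\xi)\|. \tag{6}$$

*Proof.* See Appendix. ∎

The constants in (4) depend on the OCP, and therefore on $\tau$. The next proposition gives two cases in which (5) is nevertheless met by reducing the step.

**Proposition 2.**

1. There are $c,\tau^*>0$ such that every $\tau\le\tau^*$ is small for the level $c$, whatever the value of $N$.
2. Suppose that $\mathcal S$ is closed for one pair $(\tau_0,N_0)$. Then, for every $\xi\in\mathbb R^n$, there are $c,\tau^*>0$ such that $V(\xi)<c$ and $\tau$ is small for the level $c$ whenever $\tau\le\tau^*$ and $N\tau\ge N_0\tau_0$.

*Proof.* See Appendix. ∎

The set $\mathcal S$ is closed if $\mathcal U$ is bounded. It is also closed if $\mathcal X$ and $\mathcal U$ are polyhedra and $\mathcal T$ is polyhedral or bounded.

## IV. Primary Control Loop

This section replaces the exact optimizer by the dynamic controller of [1]. With $z=(u_0,x_1,\dots,u_{N-1},x_N)$ and $\xi\in\mathcal S$, problem (2) reads

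$$\min_z J(z,\xi)\quad\text{s.t.}\quad Gz=g(\xi),\quad h(z)\le0. \tag{7}$$

Here $g$ is linear, $G$ has full row rank, and $h(0)<0$. The cost $J\ge0$ is strongly convex in $z$, with some modulus $m>0$.

Write $y=(\lambda,\mu)$ and $p=(z,y)$, always with $\mu\ge0$. Set $f=(Gz-g(\xi),\,h(z))$ and $L=J+y^Tf$. The controller is

$$\dot p=-\alpha\,e(p,\xi),\qquad \nu=u_0, \tag{8}$$

where $\alpha>0$ and the KKT residual $e=(e_z,e_y)$ is

$$e_z=\nabla_zL,\qquad e_y=-\big(Gz-g(\xi),\ [h(z)]^+_\mu\big).$$

The $i$-th entry of $[h]^+_\mu$ is zero if $\mu_i=0$ and $h_i\le0$, and equals $h_i$ otherwise. The residual vanishes at the KKT point $p^\star(\xi)$. Since $p^\star(0)=0$, the equilibrium of interest is $(\xi,p)=(0,0)$.

A continuous vector field projected onto the tangent cones of a closed convex set admits local absolutely continuous solutions [15]. This applies to (1), (8) on $\{\mu\ge0\}$, and the results below hold for every such solution.

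### A. Dissipation in the Dynamic Controller

Inspecting each entry gives, for any $y'$ with $\mu'\ge0$,

$$y^Tf=-y^Te_y,\qquad y'^Tf\le-y'^Te_y,\qquad f^Te_y=-\|e_y\|^2. \tag{9}$$

For fixed $\xi$, the first two relations and strong convexity yield

$$L(z',y)-L(z,y')\ge e(p,\xi)^T(p'-p)+\tfrac m2\|z-z'\|^2.$$

Exchanging $p$ and $p'$ and adding gives

$$\big(e(p,\xi)-e(p',\xi)\big)^T(p-p')\ge m\|z-z'\|^2. \tag{10}$$

This inequality provides damping only in $z$. The missing dual damping comes from the Lagrangian, through the function

$$E(p,\xi)=\frac1m\|e(p,\xi)\|^2-L(p,\xi). \tag{11}$$

For frozen $\xi$, the first term decreases at rate at least $2\alpha\|e_z\|^2$, while $-\dot L=\alpha\|e_z\|^2-\alpha\|e_y\|^2$. Thus $E$ decreases at rate at least $\alpha\|e\|^2$. The next two propositions bound $E$ and prove this decrease for a moving $\xi$.

Fix a level $c$, and let $\mathcal D_R=\{(\xi,p):\xi\in\Omega_c,\ \|p\|\le R\}$. Constants written $C$ may depend on the OCP and on $c$. Constants written $C_R$ may also depend on $R$. Both may change from line to line, and **neither depends on $\alpha$**.

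**Proposition 3.** The following hold uniformly for $\xi\in\Omega_c$.

1. The function $E$ satisfies
$$\frac{\|e\|^2}{2m}-V(\xi)\le E\le\frac{\|e\|^2}{m}+\|y\|\,\|e\|. \tag{12}$$
2. An upper bound on $E$ implies an upper bound on $\|p\|$.
3. There is $\sigma>0$ such that $\|e\|\le\sigma$ implies $\|p\|\le C(\|\xi\|+\|e\|)$.

*Proof.* See Appendix. ∎

Point 3 applies in particular to $p^\star(\xi)$. If instead $\|e\|>\sigma$, then $\|p\|\le R\|e\|/\sigma$ on $\mathcal D_R$. Consequently,

$$\|p\|+\|p^\star(\xi)\|\le C_R(\|\xi\|+\|e\|)\quad\text{on }\mathcal D_R. \tag{13}$$

Since $e$ may jump, an inequality $\dot E\le w$ will mean that $E(t_1)-E(t_0)\le\int_{t_0}^{t_1}w\,dt$ for all $t_0\le t_1$.

**Proposition 4.** There is $C_0$, independent of $R$ and $\alpha$, such that

$$\dot E\le-\alpha\|e\|^2+C_0\|\xi\|^2+C_R\|e\|(\|\xi\|+\|e\|) \tag{14}$$

on any interval $[0,t^*)$ during which a solution of (1), (8) stays in $\mathcal D_R$.

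*Proof.* See Appendix. ∎

### B. Stability of the Interconnection

A large multiple of $V$ absorbs the term $C_0\|\xi\|^2$ in (14), and a large $\alpha$ absorbs the rest. This leads to the main result.

**Theorem 1.** Under Assumptions 1–3, the closed loop (1), (8) has the following properties.

1. There is $\tau^*>0$, independent of $N$, such that the origin is asymptotically stable for each $\tau\le\tau^*$ and all sufficiently large $\alpha$.
2. Let $\xi(0)\in\mathcal S$, let $p(0)$ be arbitrary with $\mu(0)\ge0$, and let $\tau$ be small for some level $c>V(\xi(0))$. For all sufficiently large $\alpha$, the origin is asymptotically stable, the solution converges to it exponentially, and $\xi(t)\in\mathcal S$ for all $t\ge0$.
3. Suppose that $\mathcal S$ is closed for one pair $(\tau_0,N_0)$. Then, for every $\xi(0)$, the conclusion of Point 2 holds for all sufficiently small $\tau$ and all $N$ with $N\tau\ge N_0\tau_0$.

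The threshold on $\alpha$ may depend on $(\tau,N)$ and, in Points 2 and 3, on the initial condition. □

*Proof.* Points 1 and 3 follow from Point 2 and Proposition 2, with $\xi(0)=0$ for Point 1. It remains to prove Point 2.

*Lyapunov function.* Take $c'\in(V(\xi(0)),c)$. The set

$$\mathcal I=\{(\xi,p):V(\xi)\le c',\ \|p\|\le\|p(0)\|+1\}$$

contains the initial condition and is a neighborhood of the origin in $\{\mu\ge0\}$. Let $E_0$ bound $E$ on $\mathcal I$. Choose $\theta\ge2$ so large that

$$\theta m_l/8\ge C_0+2,\qquad W_0:=\theta c'+E_0<(\theta-1)c.$$

By (12),

$$W:=\theta V+E\ \ge\ (\theta-1)V+\frac{\|e\|^2}{2m}\qquad\text{for }\xi\in\Omega_c. \tag{15}$$

By (15) and Point 2 of Proposition 3, there is $R$ such that

$$\xi\in\Omega_c,\ \ W\le W_0\quad\Longrightarrow\quad V(\xi)\le\frac{W_0}{\theta-1}<c,\quad\|p\|\le R-1. \tag{16}$$

Both $\theta$ and $R$ are now fixed, independently of $\alpha$.

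*Decrease.* On $\mathcal D_R$, inequality (10) with $p'=p^\star(\xi)$ and the bound (13) give

$$m\|\nu-u_0^\star\|^2\le\|e\|\,\|p-p^\star\|\le C_R\|e\|(\|\xi\|+\|e\|).$$

The function $V(\xi(t))$ is locally Lipschitz, so (6) and Young's inequality imply

$$\dot V\le-\frac{m_l}8\|\xi\|^2+C_R\|e\|(\|\xi\|+\|e\|).$$

Multiplying by $\theta$ and adding (14) gives, for some $K$ independent of $\alpha$,

$$\dot W\le-2\|\xi\|^2-\alpha\|e\|^2+K\|e\|(\|\xi\|+\|e\|)\le-\|\xi\|^2-\|e\|^2, \tag{17}$$

provided that $\alpha\ge1+K+K^2/4$.

*Convergence.* A solution starting in $\mathcal I$ has $W\le W_0$ for as long as it stays in $\mathcal D_R$. By (16), it cannot reach $V=c$ or $\|p\|=R$. It therefore exists and remains in $\mathcal D_R$ for all time. In particular, $\xi(t)\in\mathcal S$.

By (4), (12), (13), (15) and $V\ge\tau m_l\|\xi\|^2/2$, there is $K'$ such that, on $\mathcal D_R$,

$$W\le K'(\|\xi\|^2+\|e\|^2),\qquad\|\xi\|^2+\|p\|^2\le K'W.$$

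As $W$ is nonincreasing, (17) gives $W(t+1)\le W(t)-W(t+1)/K'$. Hence $(\xi,p)\to0$ exponentially, uniformly over initial conditions in $\mathcal I$.

*Stability.* Since $\|e(0,\xi)\|\le C\|\xi\|$, inequality (10) with $p'=0$ gives $p^T\dot p\le\alpha C\|\xi\|\,\|p\|$. Therefore,

$$\frac{d}{dt}\|(\xi,p)\|^2\le C(1+\alpha)\|(\xi,p)\|^2.$$

Given $\delta>0$, uniform convergence provides a time after which every solution from $\mathcal I$ has norm below $\delta$. By Gronwall's inequality, the same bound holds up to that time if the initial condition is small enough. ∎

Point 1 is the stability assertion of [1, Theorem 1]. Points 2 and 3 describe when the feasible initial state in that theorem belongs to the region of attraction. If $\mathcal S$ is not closed, or if the horizon shrinks, Point 2 still applies, but (5) must be checked and is not claimed for all small $\tau$.

**Remark 2.** Assumption 3 is restrictive: it makes $\mathcal S$ open, so a closed $\mathcal S$ is all of $\mathbb R^n$. Points 1 and 2 remain valid if it is replaced by $h(0)<0$. Indeed, (4) is part of the definition of a small step, and it places $\Omega_c$ in the interior of $\mathcal S$. The proof of Proposition 3 then supplies a Slater point, so $p^\star(\xi)$ exists. Its uniqueness is never used. □

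## V. Case Study: A Shrinking Horizon

This section shows why reducing $\tau$ at fixed $N$ need not suffice far from the origin. The example concerns the exact law $\nu=u_0^\star(\xi)$, which (8) is designed to track.

Consider six integrators, $\dot\xi_j=\xi_{j+1}$ for $j<6$ and $\dot\xi_6=\nu$, with no state or input constraints. Let $N=6$ and $l=\|x\|^2+u^2$. Choose $F$ so that $A_c+B_cF$ is Hurwitz, and let $P$ solve

$$(A_c+B_cF)^TP+P(A_c+B_cF)=-2(I+F^TF).$$

With $\phi=x^TPx$, $\mathcal T=\{\phi\le1\}$ and $\kappa(x)=Fx$, Assumptions 1 and 2 hold for all small $\tau$. The map $(u_0,\dots,u_5)\mapsto x_N$ is invertible, so $\mathcal S=\mathbb R^6$ and Assumption 3 holds.

Use the variables $\tau^{j-1}\xi_j$, $\tau^6\nu$ and $t/\tau$. This leaves the plant unchanged and makes the step equal to one. The rescaled terminal set is bounded uniformly for $\tau\le1$. Since the terminal state determines the inputs, $u_0^\star=K_d\xi+d$, where $d$ is uniformly bounded and $K_d$ is the deadbeat gain

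$$K_d=-\big[\,1\quad\tfrac72\quad\tfrac{35}6\quad\tfrac{49}8\quad\tfrac{203}{45}\quad\tfrac{49}{20}\,\big].$$

To verify this gain, note that the open-loop step response of $\nu-K_d\xi$ is $\prod_{i=1}^6(1+t/i)$. Its samples form the step response of $\zeta^6/(\zeta-1)^6$, so $\det(\zeta I-A-BK_d)=\zeta^6$.

In continuous time, $A_c+B_cK_d$ has characteristic polynomial

$$s^6+\tfrac{49}{20}s^5+\tfrac{203}{45}s^4+\tfrac{49}8s^3+\tfrac{35}6s^2+\tfrac72s+1.$$

The first column of its Routh array begins $1,\ 2.45,\ 2.01,\ 0.76,\ -1.64$, to two decimals. Hence there is an eigenvalue $s$ with $\operatorname{Re}s>0$. By the companion structure, its left eigenvector $w$ has $w_1\ne0$, and

$$\frac{d}{dt}w^T\xi=s\,w^T\xi+w_6d.$$

The trajectory from $\xi(0)=(\beta,0,\dots,0)$ thus diverges once $|w_1\beta|\operatorname{Re}s>|w_6|\sup|d|$. The rescaling does not alter this initial state, so a single feasible state produces divergence for every small $\tau$.

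## VI. Conclusions

The stability theorem of [1] was derived from the single function $W=\theta V-L+\|e\|^2/m$. Convexity of $V$ handles the discretization, and the other two terms dissipate the full KKT residual. Regularity of the solution map plays no role. Convergence from a given feasible state follows under the step condition (5), which holds for small $\tau$ when the feasible set is closed and the horizon is maintained.

## Appendix

### Proof of Proposition 1

By convexity, $V'(\xi;v)$ is sublinear in $v$ and is at most $(V(\xi+sv)-V(\xi))/s$ for every $s>0$. Taking $s=\rho\|\xi\|/\|v\|$ and using (4) gives

$$V'(\xi;v)\le(M/\rho)\|\xi\|\,\|v\|.$$

This also holds at $\xi=0$, since $V\le\phi$ nearby. Taking $s=\tau$ and using (3) gives, with $w=(\xi,u_0^\star)$,

$$V'\big(\xi;(x_1^\star-\xi)/\tau\big)\le-l(w)\le-\tfrac{m_l}2\|w\|^2.$$

Now $A_c\xi+B_c\nu=(x_1^\star-\xi)/\tau+v$, where $\|v\|\le\varepsilon(\tau)\|w\|+\|B_c\|\,\|\nu-u_0^\star\|$. Adding the two estimates and using (5) and $\|\xi\|\le\|w\|$ proves (6). ∎

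### Proof of Proposition 2

In this proof, $\tau\le1$ and all constants are independent of $(\tau,N)$. Any predicted trajectory satisfies

$$\|x_k\|^2-\|x_{k+1}\|^2\le2\|x_k\|\,\|x_{k+1}-x_k\|\le C\tau\, l(x_k,u_k).$$

Summing and using $\|x_N\|^2\le C\phi(x_N)$ gives $V(x)\ge a\|x\|^2$ for some $a>0$.

Suppose that, for some radius $b>0$ and all small $\tau$,

$$V(x)\le M_b\|x\|^2\quad\text{for }\|x\|\le2b. \tag{18}$$

For $c=ab^2$, the set $\Omega_c$ lies in the ball of radius $b$, so (4) holds with $\rho=1$ and $M=4M_b$. Then (5) holds for all small $\tau$.

**Point 1.** By (3), inequality (18) holds as soon as the ball of radius $2b$ lies in $\mathcal T$.

**Point 2.** It suffices to prove (18) for every $b$. One application then bounds $V(\xi)$ uniformly, and a second, with $ab^2$ above that bound, gives the claim.

For $(\tau_0,N_0)$, the set $\mathcal S$ is nonempty, open and closed, so $\mathcal S=\mathcal X=\mathbb R^n$. Let $T_0=N_0\tau_0$ and $\|x\|\le2b$. Let $u(t)$ be one half of the optimal piecewise constant input of this coarse problem at the state $2x$. Then $u(t)\in\mathcal U$ and $\|u(t)\|\le C\|x\|$, and $u$ steers $x$ to a point $x(T_0)\in\frac12\mathcal T$.

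On the fine grid, set $u_k=u(k\tau)$ for $k<N':=\lceil T_0/\tau\rceil\le N$. The held input differs from $u$ on at most $N_0$ intervals of length $\tau$, and $0\le N'\tau-T_0<\tau$. Hence

$$\|x_k\|\le C\|x\|\ \ (k\le N'),\qquad\|x_{N'}-x(T_0)\|\le C\tau\|x\|.$$

For small $\tau$, it follows that $x_{N'}\in\frac12\mathcal T+\frac12\mathcal T=\mathcal T$. The first $N'$ steps cost at most $C\|x\|^2$. Completing the sequence with $\kappa$ adds at most $\phi(x_{N'})\le C\|x\|^2$. This proves (18). ∎

### Proof of Proposition 3

**Point 1.** By (9), $L=J-y^Te_y\ge-\|y\|\,\|e\|$, which gives the upper bound. Strong convexity gives $L(\hat z,y)\ge L(z,y)-\|e_z\|^2/(2m)$ for every $\hat z$. Thus

$$E\ge\frac{\|e\|^2}{2m}-L(\hat z,y). \tag{19}$$

The lower bound follows from $L(z^\star(\xi),y)\le V(\xi)$.

**Point 2.** By (4), the point $\tilde z=z^\star((1+\rho)\xi)/(1+\rho)$ is well defined and $\|\tilde z\|\le C\|\xi\|$. Linearity and convexity give

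$$G\tilde z=g(\xi),\qquad h(\tilde z)\le\frac{\rho}{1+\rho}h(0)<0.$$

Let $G^+$ be a right inverse of $G$. By uniform continuity, there is $\sigma>0$, independent of $\xi\in\Omega_c$, such that every entry of $h$ is at most $-2\sigma$ within distance $2\sigma\|G^+\|$ of $\tilde z$.

For $0<s\le2\sigma$, set $\hat z=\tilde z-sG^+\lambda/\|y\|$. Then

$$y^Tf(\hat z,\xi)\le-s\frac{\|\lambda\|^2}{\|y\|}-s\|\mu\|\le-s\|y\|,\qquad J(\hat z,\xi)\le C(\|\xi\|^2+s^2).$$

If $y=0$, take $\hat z=\tilde z$ instead. In both cases, (19) yields

$$s\|y\|\le E+C(\|\xi\|^2+s^2). \tag{20}$$

Strong convexity also gives

$$m\|z\|\le\|\nabla_zL(z,y)-\nabla_zL(0,y)\|\le\|e\|+C(\|\xi\|+\|y\|). \tag{21}$$

An upper bound on $E$ therefore bounds $e$ by (12), $y$ by (20) with $s=2\sigma$, and $z$ by (21).

**Point 3.** Let $\|e\|\le\sigma$ and $s_0=\min\{2\sigma,\ 2\|e\|+\|\xi\|\}$. Every positive $s\in[s_0,2\sigma]$ satisfies $\|e\|\le s/2$ and, since $\Omega_c$ is bounded, $\|\xi\|\le Cs$. Inserting the upper bound (12) in (20) gives $s\|y\|/2\le Cs^2$. Taking the infimum over these $s$ yields $\|y\|\le Cs_0\le C(\|\xi\|+\|e\|)$. The bound on $z$ follows from (21). ∎

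### Proof of Proposition 4

First, $p$ has right derivative $-\alpha e$ at every time. Only $\mu_i$ needs checking. If $\mu_i(t)>0$ or $h_i(z(t))>0$, then $\dot\mu_i=\alpha h_i$ near $t$. Otherwise,

$$0\le\mu_i(t+s)\le\alpha\int_t^{t+s}\max\{h_i,0\}\,dt'=o(s).$$

Let $\Delta$ denote the increment between times $t$ and $t+s$. The term $[h]^+_\mu$ does not involve $\xi$, so $e$ is Lipschitz in $\xi$ on $\mathcal D_R$. By (10), almost everywhere,

$$\frac{d}{dt}\|\Delta p\|^2\le-2\alpha m\|\Delta z\|^2+\alpha C_R\|\Delta\xi\|\,\|\Delta p\|.$$

Integrate over $[t_0,t_1]\subset[0,t^*)$, divide by $m\alpha^2s^2$, and let $s\downarrow0$. The solution is Lipschitz in time, so dominated convergence gives, in the integral sense,

$$\frac{d}{dt}\frac{\|e\|^2}{m}\le-2\alpha\|e_z\|^2+C_R\|\dot\xi\|\,\|e\|.$$

By the chain rule and (9), $\dot L=-\alpha\|e_z\|^2+\alpha\|e_y\|^2+\nabla_\xi L^T\dot\xi$. Subtracting,

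$$\dot E\le-\alpha\|e\|^2+\big(C_R\|e\|+\|\nabla_\xi L\|\big)\|\dot\xi\|. \tag{22}$$

Both $\nabla_\xi L$ and $\dot\xi$ are locally Lipschitz functions of $(\xi,p)$ that vanish at the origin. If $\|e\|\le\sigma$, Point 3 of Proposition 3 confines $p$ to a bounded set independent of $R$, and bounds both functions by $C(\|\xi\|+\|e\|)$. If $\|e\|>\sigma$, both are bounded on $\mathcal D_R$ by $C_R\|e\|$. In either case,

$$\|\nabla_\xi L\|+\|\dot\xi\|\le C\|\xi\|+C_R\|e\|.$$

Substitution in (22) gives (14) with $C_0=C^2$. ∎
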